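# Unconditional Limits on Rewriting Non-convex Generalized Atoms with Few New Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Answer Set Programming has been extended by aggregates and other generalized atoms. Its two main semantics, FLP and PSP, agree when these atoms are convex. Alviano and Faber concluded, unless the polynomial hierarchy collapses, that non-convex atoms under FLP can be compactly replaced neither by convex atoms nor by atoms of bounded domain under PSP. We prove exponential lower bounds with no complexity assumption, for rewritings that add at most $(1-\delta)\log_2 N$ new atoms to a program with $N$ atoms. The rewriting need not be modular. Its target has atomic heads and is read under PSP, or under FLP if it is convex. It may use negation, arbitrary atoms of bounded domain, and the aggregates COUNT, MIN, MAX, SUM and AVG, except for the last two with $\neq$. For every non-convex atom, some FLP programs made of this atom and normal rules require targets of size $2^{N^{\Omega(1)}}$. So do some programs on which FLP and PSP agree. The proof rests on a characterization, up to polynomial size, of what convex programs can express. Extending our general bound to $\lceil\log_2(N+1)\rceil$ new atoms would prove $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Finally, we show that convex atoms cannot be split into monotone and antimonotone parts of polynomial circuit size unless $\mathrm{NP}\cap\mathrm{coNP}\subseteq\mathrm{P/poly}$.

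## 1 Introduction

Aggregates, dl-atoms and abstract constraints can all be viewed as Boolean functions of an interpretation. Following Alviano and Faber [3], we call such functions *structures* and consider rules with an atom in the head and a structure in the body. Two prominent semantics for these programs are FLP [12] and PSP [20, 23]; see [4] for a survey. They agree on convex structures [3]. Under FLP, any single non-convex structure lifts reasoning to the second level of the polynomial hierarchy [2]. Under PSP, structures of bounded domain never do, while sums compared by $\neq$ do [3, 23].

Alviano and Faber derive two limits on rewriting from these results. Under FLP, non-convex structures cannot be efficiently eliminated in favor of convex ones. On bounded domains, PSP cannot compactly simulate FLP. Both conclusions assume that the polynomial hierarchy does not collapse. Assumptions of this kind are customary even when no new atoms are allowed. They appear in the succinctness results of Gogic et al. [13], in the lower bounds for eliminating disjunction of Eiter et al. [10], and in the lower bound for translations into propositional logic of Lifschitz and Razborov [17].

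In this paper we remove the assumption for rewritings with few new atoms into the usual target languages, which we call *plain* programs. They admit negation, all structures of bounded domain, negation-free circuits and their complements, and the aggregates listed in the abstract. We show that every non-convex structure, added to normal rules under FLP, makes some programs exponentially smaller than all equivalent plain programs under PSP. This remains true if the rewriting may add $(1-\delta)\log_2N$ atoms, for any fixed $\delta>0$, and may have any number of unwanted answer sets. Sums with $\neq$ have the same effect under both semantics. So does disjunction. To our knowledge, these separations were previously known only under complexity assumptions.

The gap has a different cause from the complexity jump: the answer sets of our programs are easy to recognize. We prove that a family of sets is defined by a small convex program exactly if it has a small circuit and its members are minimal models of a monotone structure with a small circuit. For plain programs the latter circuit can be made negation-free, and such circuits are subject to the lower bounds of Razborov [22] and of Alon and Boppana [1]. This strategy is modeled on feasible interpolation in proof complexity [16, 21]. Monotone circuit bounds have also been applied to constraint propagation [8] and hazard-free circuits [15]. There, behavior on partial assignments is part of the specification, whereas we prescribe only the answer sets.

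We then show that the restriction on new atoms is nearly tight. With $\lceil\log_2(N+1)\rceil$ new atoms, every family with a small circuit has a small plain convex program. A superpolynomial lower bound at that point would therefore prove $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

Lastly, we examine the decomposition of a convex structure into a monotone and an antimonotone one [18], which is commonly used to transfer results to convex programs. We prove that it is possible with polynomial circuit size exactly if a form of polynomial interpolation holds. Unless $\mathrm{NP}\cap\mathrm{coNP}\subseteq\mathrm{P/poly}$, it fails already for convex sums compared by $=$.

## 2 Syntax and Semantics

We first fix the language and the way programs are measured, and then recall the two semantics.

### 2.1 Syntax

An *interpretation* is a set of propositional atoms. A *structure* $S$ maps interpretations to truth values and depends only on a finite set $D_S$ of atoms, its *domain*. We write $I\models S$, or $S(I)=1$, if $S$ is true in $I$. A *variant* of $S$ is obtained by renaming its atoms bijectively.

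A *rule* $r$ has the form $H(r)\leftarrow B(r)$, with an atom as head and a structure as body. It is *normal* if its body is a conjunction of literals. A *program* is a finite set of rules.

Circuits have binary AND and OR gates, NOT gates and constants. A circuit without NOT gates is called *positive*; we reserve the word "monotone" for the semantic property. The *size* of a program is the length of its text. Aggregates assign each atom an integer weight, written in binary, and other structures are written as circuits. The minimum and maximum of the empty set are $+\infty$ and $-\infty$. An AVG aggregate is false on the empty set.

**Definition 1 (Plain Programs).** Fix a constant $k$. A program is *plain* if each body is a conjunction of structures of the following kinds:

- literals, and arbitrary structures with at most $k$ atoms in their domain;
- positive circuits and their negations;
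- COUNT, MIN and MAX aggregates with any of $<,\le,=,\neq,\ge,>$;
- SUM and AVG aggregates with any of $<,\le,=,\ge,>$.

### 2.2 Semantics

A structure is *monotone* if its models are closed under supersets, and *antimonotone* if they are closed under subsets. It is *convex* if $X\subseteq Y\subseteq Z$, $X\models S$ and $Z\models S$ imply $Y\models S$. A conjunction of monotone and antimonotone structures is convex. So is a structure whose models within its domain form an antichain. A program is convex if all its bodies are.

An interpretation is a *model* of a program if it contains the head of every rule whose body it satisfies.

**Definition 2 (FLP Answer Sets).** The reduct $P^M$ consists of the rules of $P$ whose bodies are true in $M$. The interpretation $M$ is an FLP answer set of $P$ if it is a minimal model of $P^M$.

**Definition 3 (PSP Answer Sets).** Write $(I,M)\models S$ if $J\models S$ for all $J$ with $I\subseteq J\subseteq M$. This holds vacuously when $I\not\subseteq M$. Let $\Gamma_P(M)$ be the least fixpoint of the monotone operator
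$$K^P_M(I)=\{H(r)\mid r\in P,\ (I,M)\models B(r)\}.$$
The interpretation $M$ is a PSP answer set of $P$ if $\Gamma_P(M)=M$.

Every PSP answer set is an FLP answer set [23, Theorem 2]. For convex programs the converse holds as well [3, Theorem 1], and we simply speak of answer sets. An FLP answer set $M$ is a model of $P$. It is also *supported*: each of its atoms is the head of a rule in $P^M$, since otherwise the atom could be removed. Under either semantics, the answer sets of a union of programs on disjoint atoms are the unions of their answer sets. Two programs are *equivalent* if they have the same answer sets.

Our lower bounds apply to a measure that does not depend on how bodies are written.

**Definition 4 (Cost).** An *evaluator* for $S$ is a circuit with inputs $[a\in I]$ and $[a\notin M]$, for $a\in D_S$, that decides $(I,M)\models S$ whenever $I\subseteq M$. The number $\mathrm{cost}(P)$ is the number of atoms and rules of $P$ plus the total size of smallest evaluators for its bodies. The number $\mathrm{cost}^+(P)$ is defined in the same way with positive evaluators.

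*Example 1.* The non-convex structure $\mathit{COUNT}(\{a,b\})\neq1$ has the positive evaluator $([a\in I]\wedge[b\in I])\vee([a\notin M]\wedge[b\notin M])$.

**Proposition 1.** *Let $P$ have size $s$. If $P$ is convex, then $\mathrm{cost}(P)\le s^{O(1)}$. If $P$ is plain, then $\mathrm{cost}^+(P)\le 3^k s^{O(1)}$.*

*Proof.* Let $I\subseteq M$. For convex $S$, we have $(I,M)\models S$ iff $I\models S$ and $M\models S$. This gives the first claim.

For the second, note that $(I,M)$ satisfies a conjunction iff it satisfies each conjunct. An arbitrary $S$ has the positive evaluator
$$\bigvee_{A\subseteq B\subseteq D_S,\ (A,B)\models S}\ \Big(\bigwedge_{a\in A}[a\in I]\ \wedge\bigwedge_{a\in D_S\setminus B}[a\notin M]\Big),\tag{1}$$
which has at most $3^{|D_S|}$ disjuncts. A positive circuit is evaluated on $I$. Its negation is evaluated on $M$, and by De Morgan's laws this is positive in the inputs $[a\notin M]$.

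A sum with weights $w_a$ is at least $b$ throughout the interval from $I$ to $M$ iff
$$\sum_{w_a>0}w_a[a\in I]+\sum_{w_a<0}|w_a|\,[a\notin M]\ \ge\ b+\sum_{w_a<0}|w_a|.$$
Every threshold function with nonnegative weights has a positive circuit of size polynomial in its number of inputs [5]. Changing signs, shifting the bound and taking conjunctions covers SUM and COUNT with all comparisons except $\neq$. An AVG aggregate with bound $b$ is the conjunction of $\mathit{COUNT}\ge1$ and a SUM aggregate with weights $w_a-b$ and bound $0$.

The aggregate $\mathit{COUNT}\neq b$ holds throughout the interval iff $|I\cap D_S|>b$ or $|M\cap D_S|<b$. The aggregate $\mathit{MIN}\neq b$ does so iff $I$ has an atom of weight below $b$ or $M$ has no atom of weight $b$. The other MIN aggregates are conjunctions of negative literals and at most one disjunction of atoms. MAX is symmetric. ∎

## 3 Exploring the Succinctness of Convex and Non-convex Programs

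Section 3.1 characterizes the families defined by small convex programs. Section 3.2 turns a separation problem into a family with small non-convex programs. Section 3.3 combines the two to obtain the lower bounds and shows how far they can be extended. Section 3.4 applies the same family to the decomposition of convex structures.

### 3.1 Ground Bass: The Monotone Structure beneath a Program

**Definition 5 (Frontiers).** A *frontier* of a family $\mathcal A$ of interpretations is a monotone structure $F$ such that every member of $\mathcal A$ is a minimal model of $F$.

A frontier may have further minimal models. We obtain one from the antimonotonicity of $\Gamma_P$, a standard fact of approximation fixpoint theory [9].

**Lemma 1.** *The PSP answer sets of a program $P$ have a frontier $F_P$ with a circuit of size $O(\mathrm{cost}(P)^2)$ and a positive circuit of size $O(\mathrm{cost}^+(P)^2)$.*

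*Proof.* Let $I\models F_P$ iff $\Gamma_P(I)\subseteq I$. If $I\subseteq I'$, then $K^P_{I'}(J)\subseteq K^P_I(J)$ for all $J$, and hence $\Gamma_P(I')\subseteq\Gamma_P(I)$. Thus $F_P$ is monotone. A PSP answer set $M$ satisfies $F_P$. For $I\subsetneq M$ we have $\Gamma_P(I)\supseteq\Gamma_P(M)=M$, so $I\not\models F_P$.

The condition $(J,I)\models B(r)$ is the disjunction of an evaluator for $B(r)$ and the test $J\not\subseteq I$. This test, shared by all rules, is $\bigvee_a([a\in J]\wedge[a\notin I])$. One application of $K^P_I$ therefore takes $O(\mathrm{cost}(P))$ gates. The fixpoint is reached after at most as many applications as $P$ has atoms. A final test $\Gamma_P(I)\not\subseteq I$ computes the negation of $F_P$ from the inputs $[a\notin I]$.

With positive evaluators this whole circuit is positive. Exchanging AND with OR and $0$ with $1$ then gives a positive circuit for $F_P$ in the inputs $[a\in I]$. ∎

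*Example 2.* For $P=\{a\leftarrow \mathit{not}\ b;\ b\leftarrow \mathit{not}\ a\}$, the frontier $F_P$ is $a\vee b$.

A small frontier is also all that a convex program needs, apart from a membership test.

**Theorem 1.** *Let $\mathcal A$ be a family of subsets of a set $V$ of $N$ atoms, and let $s\ge N$. Each of the following statements implies the others with $s$ replaced by $s^{O(1)}$.*

1. *$\mathcal A$ is the set of answer sets of a convex program of size at most $s$.*
2. *$\mathcal A$ is the set of PSP answer sets of a program of cost at most $s$.*
3. *Both $\mathcal A$ and some frontier of $\mathcal A$ have circuits of size at most $s$.*
4. *$\mathcal A$ is the set of answer sets of a program of size at most $s$ with $N+1$ rules, all with antimonotone bodies.*

*Proof.* Statement 1 implies 2 by Proposition 1. Statement 2 implies 3 by Lemma 1, whose circuit for $\Gamma_P$ also tests $\Gamma_P(I)=I$. Statement 4 is a special case of 1.

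Assume 3, with frontier $F$ over $V$. Let $G$ be true in $I\subseteq V$ iff either $I\not\models F$, or $I$ is a minimal model of $F$ that is not in $\mathcal A$. Every proper subset of a model of $G$ falsifies $F$, so $G$ is antimonotone. Minimality is tested by $N$ further evaluations of $F$. For $a\in V$, let $S_a$ be the antimonotone structure that is true in $I$ iff $I\setminus\{a\}\not\models F$. With a fresh atom $f$, take the rules
$$a\leftarrow S_a\quad(a\in V),\qquad\qquad f\leftarrow G\wedge \mathit{not}\ f .$$
All bodies are antimonotone, so $M$ is an answer set iff it equals the set of heads of the rules whose bodies are true in $M$. This means that $f\notin M$, that $M\not\models G$, and that for each $a\in V$ we have $a\in M$ iff $M\setminus\{a\}\not\models F$.

Members of $\mathcal A$ meet these conditions. Conversely, the second condition gives $M\models F$, and the third makes $M$ a minimal model. The second then gives $M\in\mathcal A$. ∎

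In particular, under PSP any program with small evaluators has a small convex equivalent, whether or not its domains are bounded.

### 3.2 Theme and Variations: One Antichain, Two Programs

We next construct families whose frontiers must solve a given separation problem.

**Definition 6 (Pairs).** A *pair* $\pi$ consists of numbers $1\le d\le m$ and two satisfiable systems $\alpha$ and $\beta$ of linear equations in $m$ variables ranging over $\{0,1\}$. Each equation has between one and four variables, and its coefficients and right-hand side are integers between $-2$ and $2$. For $\sigma\in\{0,1\}^m$, let $\hat\sigma=\{j\le d\mid\sigma_j=1\}$. We require
$$\hat\sigma\not\subseteq\hat\tau\quad\text{for all solutions $\sigma$ of $\alpha$ and $\tau$ of $\beta$.}\tag{2}$$
A *separator* of $\pi$ is a monotone Boolean function $g$ on the subsets of $\{1,\dots,d\}$ with $g(\hat\sigma)=1$ and $g(\hat\tau)=0$ for all such $\sigma$ and $\tau$. The size of $\pi$ is $m$ plus the number of equations.

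Such systems can describe arbitrary circuits. Indeed, $c$ is the NAND of $a$ and $b$ iff $a+b+2c-e=2$ for some $e\in\{0,1\}$. Hence any nonempty family accepted by a nondeterministic circuit is the family of sets $\hat\sigma$ for a system of linear size.

We use the following result of Alon and Boppana [1], building on Razborov [22]. It is stated in this form, for a stronger circuit model, by Pudlák [21].

**Fact.** *There are $\gamma>0$ and a function $\kappa$ with $2\le\kappa(n)\le n$ such that the following holds for all large $n$. Every positive circuit on the edges of $n$-vertex graphs that accepts all graphs with a $\kappa(n)$-clique and rejects all $(\kappa(n)-1)$-colorable graphs has size at least $2^{n^\gamma}$.*

Let $\pi_n$ be the pair in which the first $d=\binom n2$ variables describe a graph, $\alpha$ says that it has a $\kappa(n)$-clique, and $\beta$ says that it is $(\kappa(n)-1)$-colorable. It has size $n^{O(1)}$, and its separators require positive circuits of size $2^{n^\gamma}$.

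Now fix any pair $\pi$. We use the atoms $t$, $p_j$ for $j\le d$, and $x_i,\bar x_i,y_i,\bar y_i$ for $i\le m$. Write
$$p[G]=\{p_j\mid j\in G\},\qquad x[\sigma]=\{x_i\mid\sigma_i=1\}\cup\{\bar x_i\mid\sigma_i=0\},$$
and define $y[\tau]$ in the same way. Let $A$ be the set of all atoms $x_i$ and $\bar x_i$. The family $\mathcal A(\pi)$ consists of the sets
$$L_\sigma=p[\hat\sigma]\cup x[\sigma],\qquad\qquad U_\tau=p[\hat\tau]\cup A\cup\{t\}\cup y[\tau],$$
where $\sigma$ solves $\alpha$ and $\tau$ solves $\beta$. These sets satisfy
$$L_\sigma\subseteq p[\hat\sigma]\cup A,\qquad\qquad p[\hat\tau]\cup A\subsetneq U_\tau.\tag{3}$$

**Lemma 2.** *The family $\mathcal A(\pi)$ is an antichain. It is the set of models of one aggregate $\mathit{SUM}=b$ of size polynomial in that of $\pi$. If $F$ is a frontier of $\mathcal A(\pi)$, then $G\mapsto F(p[G]\cup A)$ is a separator of $\pi$.*

*Proof.* Distinct sets $x[\sigma]$ are incomparable, and so are distinct sets $y[\tau]$. We have $U_\tau\not\subseteq L_\sigma$ because of $t$, and $L_\sigma\not\subseteq U_\tau$ by (2). This proves the first claim. The last claim follows from (3).

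For the second, read atoms as $0/1$ variables and consider the following equations:

- $x_i+\bar x_i=1+t$ and $y_i+\bar y_i=t$, for $i\le m$;
- $p_j=x_j+y_j-t$, for $j\le d$;
- $\sum_ic_ix_i=e+(\sum_ic_i-e)\,t$, for each equation of $\alpha$ with coefficients $c_i$ and right-hand side $e$;
- $\sum_ic_iy_i=e\,t$, for each such equation of $\beta$.

Their solutions with $t=0$ are the sets $L_\sigma$, and those with $t=1$ are the sets $U_\tau$. Write them as $E_1=0,\dots,E_q=0$, and let the constant $c$ exceed all values of the $|E_i|$. The single equation $\sum_ic^iE_i=0$ is equivalent to the system, because the first nonzero $E_i$ would have to be divisible by $c$. ∎

Our first program uses this aggregate directly. For each atom $a$, let $\mathit{SUM}_{-a}$ be the sum from Lemma 2 with $a$ left out. The program $P_{\neq}(\pi)$ consists of the rules
$$a\leftarrow \mathit{SUM}_{-a}\neq b .$$

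**Lemma 3.** *Both the FLP and the PSP answer sets of $P_{\neq}(\pi)$ are exactly the members of $\mathcal A(\pi)$.*

*Proof.* The body for $a$ is true in $J$ iff $J\setminus\{a\}\notin\mathcal A(\pi)$. Let $M\in\mathcal A(\pi)$. For $a\notin M$, this body is false in $M$. For $a\in M$, it is true in all subsets of $M$, since $\mathcal A(\pi)$ is an antichain. So the operator of Definition 3 maps every subset of $M$ to $M$. Hence $M$ is a PSP answer set, and therefore an FLP answer set.

Conversely, let $M$ be an FLP answer set. If some atom $a$ of the program is missing from $M$, its body is false in $M$, so $M\in\mathcal A(\pi)$. Otherwise $M$ properly contains a set $L_\sigma$. As $L_\sigma$ is a model of the program, this contradicts minimality. ∎

Our second program works with an arbitrary non-convex structure $S$. It uses saturation [11] and, as in [2], lets $S$ play the role of disjunction. Choose $X\subsetneq Y\subsetneq Z\subseteq D_S$ with $X\models S$, $Y\not\models S$ and $Z\models S$. For each $u\in A$, take a variant $S_u$ of $S$ on fresh atoms, and add the following *linking rules* for $a\in D_{S_u}$:

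- the fact $a\leftarrow$, if $a$ is a copy of an atom in $X$;
- $a\leftarrow u$ and $u\leftarrow a$, if $a$ is a copy of an atom in $Y\setminus X$;
- $a\leftarrow t$ and $t\leftarrow a$, if $a$ is a copy of an atom in $Z\setminus Y$.

A *violation* of $\alpha$ is a conjunction of at most four atoms $x_i,\bar x_i$ that describes a falsifying assignment to the variables of one equation. Violations of $\beta$ use the atoms $y_i,\bar y_i$. The program $P_S(\pi)$ consists of the linking rules and the following ones. Here $i\le m$, $j\le d$, $f$ is fresh, and $v$ and $v'$ range over the violations of $\alpha$ and $\beta$.

$$\begin{array}{llll}
x_i\leftarrow S_{\bar x_i} & \bar x_i\leftarrow S_{x_i} & & (4)\\
x_i\leftarrow t & \bar x_i\leftarrow t & & (5)\\
t\leftarrow x_i,\bar x_i & t\leftarrow v & t\leftarrow x_j,\mathit{not}\ p_j\qquad & (6)\\
y_i\leftarrow t,\mathit{not}\ \bar y_i\qquad & \bar y_i\leftarrow t,\mathit{not}\ y_i\qquad & f\leftarrow v',\mathit{not}\ f & (7)\\
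p_j\leftarrow x_j,\mathit{not}\ t & p_j\leftarrow y_j & & (8)
\end{array}$$

Call an interpretation *tidy* if it satisfies (5) and the linking rules and contains no copy of an atom outside $Z$. A tidy interpretation is determined by its atoms other than the copies. On the domain of $S_u$ it is a copy of $X$ if it omits $u$, of $Y$ if it contains $u$ but not $t$, and of $Z$ if it contains $t$. Thus, for tidy $J$,
$$J\models S_u\quad\text{iff}\quad u\notin J\ \text{ or }\ t\in J.\tag{9}$$

**Lemma 4.** *The FLP answer sets of $P_S(\pi)$ are exactly the tidy extensions $L^*_\sigma$ and $U^*_\tau$ of the members of $\mathcal A(\pi)$ by copies.*

*Proof.* By (9) and inspection of the rules, each such extension $M$ is a model. Let $J\subseteq M$ be a model of the reduct. Then $J$ satisfies every normal rule whose negative literals are true in $M$: if the body is true in $J$, it is true in $M$, and the rule belongs to the reduct. In particular, $J$ is tidy.

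Suppose $M=L^*_\sigma$. If $x_i\in M$, then $\bar x_i$ is in neither $M$ nor $J$. By (9), the first rule in (4) is in the reduct and yields $x_i\in J$. The same holds for $\bar x_i$. Rules (8) then yield $p[\hat\sigma]\subseteq J$, so $J=M$.

Suppose $M=U^*_\tau$. By (9), all rules (4) are in the reduct. Hence $J$ contains $x_i$ or $\bar x_i$ for every $i$, that is, $x[\sigma]\subseteq J$ for some $\sigma\in\{0,1\}^m$. If $t\notin J$, then rules (6) show that $\sigma$ solves $\alpha$ and that $p_j\in M$ for every $j\in\hat\sigma$. This gives $\hat\sigma\subseteq\hat\tau$, contradicting (2). So $t\in J$, and (5), (7) and (8) yield $J=M$.

Conversely, let $M$ be an FLP answer set. Being a supported model, it is tidy and omits $f$. If $t\notin M$, it contains no $y_i$ or $\bar y_i$. By (4) and (6), $M\cap A=x[\sigma]$ for a solution $\sigma$ of $\alpha$, and by (8), $M=L^*_\sigma$. If $t\in M$, then $A\subseteq M$. By (7), the $y$-atoms of $M$ form $y[\tau]$ for a solution $\tau$ of $\beta$, and by (8), $M=U^*_\tau$. ∎

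The sets $L^*_\sigma$ and $U^*_\tau$ again satisfy (3), once all copies of atoms in $Z$ are added to $A$.

### 3.3 Canon: Lower Bounds from Repeated Copies

Lemmas 1–4 already give a lower bound when no new atoms are allowed. To tolerate new atoms, we repeat the construction and use a weak notion of rewriting.

**Definition 7 (Covering).** Let $\mathcal A$ be a family of subsets of $V$. A program $Q$ *covers $\mathcal A$ with $h$ new atoms* if there is a set $W$ of $h$ atoms outside $V$ such that, for every $M\in\mathcal A$, some $M\cup R$ with $R\subseteq W$ is a PSP answer set of $Q$.

The program $Q$ may have other answer sets and mention other atoms. Let $\mathcal A^r$ be the family on $r$ disjoint copies of $V$ whose members consist of one member of $\mathcal A$ in each copy. The next proof combines a hybrid argument with the minimax method for building threshold circuits [14].

**Lemma 5.** *Let $\pi$ be a pair, and let $\mathcal A$ contain sets $L_\sigma$ and $U_\tau$ satisfying (3) for all solutions $\sigma$ of $\alpha$ and $\tau$ of $\beta$. If $Q$ covers $\mathcal A^r$ with $h$ new atoms and $2^h\le r$, then $\pi$ has a separator with a positive circuit of size*
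$$O\big(d\,r^4\,\mathrm{cost}^+(Q)^2+d^2r^8\big).$$

*Proof.* For a set $I$ of atoms from the $r$ copies, put
$$\Phi(I)=\sum_{R\subseteq W}F_Q(I\cup R).$$
The function $\Phi$ is monotone and at most $r$. If $M\in\mathcal A^r$, some $M\cup R$ is a minimal model of $F_Q$. Therefore
$$\Phi(M)\ge1,\qquad\text{and}\qquad\Phi(I)\le\Phi(M)-1\ \text{ for all } I\subsetneq M.\tag{10}$$

Take arbitrary distributions $\mu$ and $\nu$ on the solutions of $\alpha$ and $\beta$. Draw $\sigma^1,\dots,\sigma^r$ from $\mu$ and $\tau^1,\dots,\tau^r$ from $\nu$, all independently. For $0\le i\le r$, let
$$M_i=(U_{\tau^1},\dots,U_{\tau^i},L_{\sigma^{i+1}},\dots,L_{\sigma^r})\in\mathcal A^r.$$
For $i\ge1$, let $C_i(G)$ be $M_i$ with its $i$-th component replaced by $p[G]\cup A$. By (3), $M_{i-1}\subseteq C_i(\hat\sigma^i)$ and $C_i(\hat\tau^i)\subsetneq M_i$. With (10) we obtain
$$\sum_{i=1}^r\Big(\Phi(C_i(\hat\sigma^i))-\Phi(C_i(\hat\tau^i))\Big)\ \ge\ \sum_{i=1}^r\big(\Phi(M_{i-1})-\Phi(M_i)+1\big)\ =\ \Phi(M_0)-\Phi(M_r)+r\ \ge\ 1 .$$

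Expanding $\Phi$ turns the left side into at most $r^2$ differences, one for each $i$ and $R$. One of them has expectation at least $1/r^2$. The map $C_i$ does not depend on $\sigma^i$ or $\tau^i$, so we can fix all other samples without lowering this expectation. The resulting function $g(G)=F_Q(C_i(G)\cup R)$ satisfies
$$\mathbb E_{\sigma\sim\mu}\,g(\hat\sigma)-\mathbb E_{\tau\sim\nu}\,g(\hat\tau)\ \ge\ 1/r^2.\tag{11}$$
It arises from $F_Q$ by fixing inputs. By Lemma 1, it has a positive circuit of size $O(\mathrm{cost}^+(Q)^2)$.

Consider the finite zero-sum game in which one player picks such a restriction $g$ of $F_Q$, the other picks $(\sigma,\tau)$, and the payoff is $g(\hat\sigma)-g(\hat\tau)$. The expected payoff depends only on the marginals of the second player's strategy. By (11) and the minimax theorem, there is a distribution on restrictions with $\mathbb E\,g(\hat\sigma)-\mathbb E\,g(\hat\tau)\ge1/r^2$ for all $\sigma$ and $\tau$.

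By Hoeffding's inequality and a union bound, there are $T=O(dr^4)$ samples $g_1,\dots,g_T$ whose average is within $1/(3r^2)$ of $\mathbb E\,g(G)$ on all $2^d$ sets $G$. The number of $g_i$ that accept is then larger on every $\hat\sigma$ than on any $\hat\tau$. A threshold on this number separates $\pi$, and it takes $O(T^2)$ further AND and OR gates. ∎

We can now prove the main result.

**Theorem 2.** *Let $S$ be a non-convex structure and $0<\delta<1$. There is $\varepsilon>0$ such that, for each of the three kinds below and infinitely many $N$, some program $P$ of that kind has $N$ atoms, size $N^{O(1)}$, and the following property. Every program $Q$ that covers the answer sets of $P$ with at most $(1-\delta)\log_2N$ new atoms satisfies*
$$\mathrm{cost}^+(Q)\ge2^{N^\varepsilon}.$$
*In particular, every plain such $Q$ has size $2^{\Omega(N^\varepsilon)}$. The three kinds are:*

1. *programs under FLP whose bodies are variants of $S$ or conjunctions of at most five literals;*
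2. *programs whose bodies are SUM aggregates with $\neq$, and whose FLP and PSP answer sets coincide;*
3. *disjunctive programs with constraints and without negation or aggregates, whose answer sets are their minimal models.*

*Proof.* For the first two kinds, start from $P_S(\pi_n)$ and $P_{\neq}(\pi_n)$. For the third, note that each equation in the proof of Lemma 2 has at most five variables, so it amounts to a constant number of clauses. Read these clauses as disjunctive rules and constraints. Their models form the antichain $\mathcal A(\pi_n)$, so all of them are minimal.

In each case we have a program of size $n^{O(1)}$ whose answer sets satisfy (3). For large $n$ it has $N_1\le n^c$ atoms, where $c$ is a constant. Let $P$ consist of $r=n^{\lceil c/\delta\rceil}$ disjoint copies, so that $N=rN_1$. Since $N^\delta\ge r^\delta\ge N_1$, we have $r\ge N^{1-\delta}$. The number $h$ of new atoms therefore satisfies $2^h\le r$. By Lemma 5 and the Fact,
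$$2^{n^\gamma}\le n^{O(1)}\,\mathrm{cost}^+(Q)^2 .$$
As $N\le n^{O(1)}$, the bound on $\mathrm{cost}^+(Q)$ follows. Proposition 1 gives the bound on size. ∎

For finite sets of structures, the FLP complexity boundary of [2] is thus also an exact succinctness boundary.

**Corollary 1.** *Let $\mathbf S$ be a finite set of structures, and consider programs whose bodies are conjunctions of literals or variants of members of $\mathbf S$. Under PSP, they have equivalent normal programs of linear size. Under FLP, the same holds if all members of $\mathbf S$ are convex. Otherwise, some of them have size $N^{O(1)}$ while every plain program with their FLP answer sets as its PSP answer sets has size $2^{N^{\Omega(1)}}$.*

*Proof.* Replace each rule whose body is a variant of a member of $\mathbf S$ by one normal rule for each disjunct of (1). This is the known unfolding [23], and it preserves $K^P_M(I)$ for $I\subseteq M$. For convex programs the two semantics agree. The last claim is Theorem 2. ∎

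Table 1 summarizes the situation.

| Bodies besides conjunctions of literals | FLP | PSP |
|---|---|---|
| Finitely many structures, all convex | linear | linear |
| Finitely many structures, not all convex | $2^{N^{\Omega(1)}}$ | linear |
| SUM aggregates with $\neq$ | $2^{N^{\Omega(1)}}$ | $2^{N^{\Omega(1)}}$ |

*Table 1. Worst-case size of an equivalent plain convex program. No entry depends on a complexity assumption.*

The number of new atoms in Theorem 2 cannot be raised by much. The next proof combines Berger's code [6] with Berkowitz's elimination of negations on sets of fixed cardinality [7].

**Theorem 3.** *Let $\mathcal A$ be a family of subsets of a set $V$ of $N$ atoms, recognized by a circuit of size $s$. There are a set $W$ of $\lceil\log_2(N+1)\rceil$ new atoms and a plain convex program of size $(s+N)^{O(1)}$ whose answer sets lie in $V\cup W$ and are mapped bijectively onto $\mathcal A$ by $M\mapsto M\cap V$.*

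*Proof.* Give weight $1$ to the atoms of $V$ and weights $1,2,4,\dots$ to those of $W$. Every subset of $V$ has exactly one extension by atoms of $W$ to total weight $N$. For each $a\in V\cup W$, take the rule $a\leftarrow \mathit{SUM}_{-a}<N$ with these weights. The bodies are antimonotone, and in a set $M$ of weight $N$ the body for $a$ is true iff $a\in M$. So every such set is an answer set.

Rules $f\leftarrow B\wedge\mathit{not}\ f$, with $f$ fresh, remove exactly the answer sets that satisfy $B$. We use them with $B$ equal to $\mathit{SUM}<N$, to $\mathit{SUM}>N$, and to $(\mathit{COUNT}(V)=i)\wedge g_i$ for $0\le i\le N$. Here $g_i$ is a positive circuit that accepts an $i$-element subset of $V$ iff it is not in $\mathcal A$. To obtain $g_i$, push the negations of a circuit for the complement of $\mathcal A$ to its inputs. Then replace each $\neg a$ by a positive circuit for $\mathit{COUNT}(V\setminus\{a\})\ge i$, which agrees with $\neg a$ on $i$-element sets. All bodies are plain and convex. ∎

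Under either semantics, answer sets can be recognized in polynomial time with an NP oracle. If $\mathrm{NP}\subseteq\mathrm{P/poly}$, Theorem 3 therefore rewrites every program with polynomial overhead. Any superpolynomial lower bound for rewriting into plain programs with $\lceil\log_2(N+1)\rceil$ new atoms would prove $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

### 3.4 Contrary Motion: Splitting Convex Structures

A *split* of a structure $C$ is a representation $C=F\wedge G$ with $F$ monotone and $G$ antimonotone. Every convex structure is split by its upward and downward closures [18]. These closures are defined by existential quantification and may be hard to evaluate. Other splits could be cheaper, so we consider all of them.

**Proposition 2.** *For infinitely many $N$, there is a convex aggregate $\mathit{SUM}=b$ with $N$ atoms and size $N^{O(1)}$ such that, in each of its splits, the monotone part requires positive circuits of size $2^{N^{\Omega(1)}}$.*

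*Proof.* If the models of $F\wedge G$ form an antichain, then $F$ is a frontier of it. Indeed, a proper subset of a member satisfies $G$ but not $F\wedge G$, so it falsifies $F$. Apply this to the aggregate of Lemma 2 for $\pi_n$, and use the Fact. ∎

For general circuits, the question is equivalent to an interpolation problem. So is the question whether convex programs express all easily recognized antichains. Below, polynomial bounds are uniform, and sizes count atoms as well as gates.

**Theorem 4.** *The following statements are equivalent.*

1. *Every convex structure given by a circuit has a split into circuits of polynomial size.*
2. *Every convex aggregate $\mathit{SUM}=b$ has a split into circuits of polynomial size.*
3. *Every antichain given by a circuit is the set of answer sets of a convex program of polynomial size.*
4. *Every program $P_{\neq}(\pi)$ has an equivalent convex program of polynomial size.*
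5. *Every pair has a separator with a circuit of polynomial size.*

*They hold if $\mathrm{NP}\subseteq\mathrm{P/poly}$, and they fail if $\mathrm{NP}\cap\mathrm{coNP}\not\subseteq\mathrm{P/poly}$.*

*Proof.* Statement 1 implies 2. The monotone part of a split of an antichain is a frontier, so 2 implies 5 by Lemma 2. For the same reason, 1 implies 3 by Theorem 1. Statement 3 implies 4 by Lemmas 2 and 3. Statement 4 implies 5 by Theorem 1 and the same two lemmas.

Assume 5, and let $C$ be convex. Let $\mathcal B$ consist of the non-models of $C$ that are contained in a model. If $\mathcal B$ is empty, then $C$ is antimonotone and we are done. Otherwise, both $\mathcal B$ and the set of models of $C$ are nonempty and have small nondeterministic circuits. By convexity, no model of $C$ is contained in a member of $\mathcal B$. They therefore form a pair of polynomial size. Let $F$ be a small separator, true on the models of $C$ and false on $\mathcal B$.

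The structure $F\wedge\neg C$ is monotone. To see this, let $I$ satisfy it and let $I\subseteq I'$. Then $I'\models F$. If $I'\models C$, then $I\in\mathcal B$, which contradicts $I\models F$. So $C=F\wedge\neg(F\wedge\neg C)$ is a split, and 1 holds.

If $\mathrm{NP}\subseteq\mathrm{P/poly}$, the separator that accepts $G$ iff $\hat\sigma\subseteq G$ for some solution $\sigma$ of $\alpha$ has a small circuit. The last claim follows Mundici's argument for Craig interpolants [19]. Let $L\in\mathrm{NP}\cap\mathrm{coNP}$, and encode a word $z\in\{0,1\}^n$ as $\{i\mid z_i=1\}\cup\{n+i\mid z_i=0\}$. Distinct codes are incomparable. Unless one of the two families is empty, the codes of the words in $L$ and of those outside $L$ form a pair of polynomial size. A separator decides $L$ at length $n$, so 5 gives $L\in\mathrm{P/poly}$. ∎

## 4 Discussion

Both complexity transitions described in [3] appear in Table 1 as exponential jumps in size. They do so whether or not the polynomial hierarchy collapses. The two kinds of result complement each other. Complexity arguments allow any number of new atoms and any efficiently evaluable convex structure, but need an assumption. Theorem 2 needs none, but it limits the new atoms and charges for positive evaluators. It also relies on atomic heads. With choice rules, one can generate all interpretations and select $\mathcal A(\pi)$ by constraints.

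Alviano and Faber asked how far the agreement of FLP and PSP extends beyond convex structures. At the level of individual programs, it extends to programs that have no compact convex counterpart. The programs $P_{\neq}(\pi)$ have the same, easily recognized answer sets under both semantics. Their plain convex equivalents can be exponentially large. Unless $\mathrm{NP}\cap\mathrm{coNP}\subseteq\mathrm{P/poly}$, arbitrary convex circuits in rule bodies do not restore polynomial size.

Theorem 4 also bears on the practice of treating a convex structure as shorthand for a monotone and an antimonotone one. This preserves meaning, but under the same assumption it does not preserve efficient evaluation. Membership of cautious reasoning in coNP is unaffected, since it follows from the evaluator in Proposition 1. Theorem 1 supplies an efficient substitute at the level of whole programs: every convex program has an equivalent of polynomial size whose bodies are all antimonotone.

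Two questions remain open. We do not know whether the statements of Theorem 4 already follow from polynomial-size Craig interpolants, which need not be monotone. Nor do we know whether FLP and PSP are equally succinct without new atoms when both may use arbitrary circuits as bodies.
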